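# Stable Scheduling from Augmented Samples: A Linear Horizon and Log-Squared Many Real Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented samples let a reinforcement learning algorithm replay one observed transition of a queueing system at every queue length. They also replay the same sampling error at every queue length. We ask how many real samples $n$, and how long a discount horizon $H$, are needed before the learned scheduler stabilizes the true system. We consider single-hop systems with any number of queues, operating at distance $\epsilon$ from capacity. With a single bottleneck, we prove that the learned policy is stable as soon as $\epsilon\gtrsim H^{-1+O(1/\sqrt n)}$. A dataset whose size does not depend on the load therefore suffices with a nearly linear horizon, although such a dataset cannot tell whether the system is stabilizable. With order $\log^2(1/\epsilon)$ real samples, a horizon of order $1/\epsilon$ suffices. That horizon is also necessary unless the bottleneck weighs all queues equally. A two-user wireless downlink shows that the dependence on $n$ is sharp. At a point of the same downlink where two bottlenecks meet, any polynomial horizon requires $\tilde\Omega(1/\epsilon^2)$ real samples.

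## 1 Introduction

Reinforcement learning (RL) is now a common way to compute schedulers for queueing systems. Such a scheduler is usually trained on finitely many observations and with a discounted cost. It is then run indefinitely, and the first requirement is that the queues do not grow without bound.

Wei, Liu, Wang and Ying (2023) model queueing systems as *mixed systems*. Arrivals and channel conditions are stochastic states, and queue lengths are pseudo-stochastic states that follow a known recursion. Their augmented sample generator (ASG) turns each of $n$ real samples into $m$ virtual samples at other queue lengths. Fitted Q iteration (FQI) on these samples has a discounted optimality gap of $\tilde O(\sqrt{1/n}+\sqrt{1/m})$. This guarantee assumes that the learned and optimal policies keep the queues in a typical set, as stable policies do. However, nothing in the discounted objective enforces stability. This paper asks when stability actually holds:

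> How large must the number of real samples $n$ and the horizon $H=\gamma/(1-\gamma)$ be for the policy learned from augmented samples to stabilize a system at distance $\epsilon$ from capacity?

A natural guess is $n\gtrsim\epsilon^{-2}$. With far fewer samples, the augmented data describe an overloaded system about half of the time. We show that this guess is far too pessimistic when there is a single bottleneck. Two observations explain why.

- **Stability depends on the capacity that the policy wastes.** When the backlog is large, the learned policy tries to keep the bottleneck busy whether or not its model is overloaded. The error in the estimated load does not enter the comparison between waste and slack.
- **Waste is a rare event.** The policy guards against it with safety stocks of order $\log H$. A relative error $\delta$ in the input law changes the probability of exhausting such a stock by a factor $H^{O(\delta)}$.

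The difficulty is that the learned policy has no explicit form. We must derive its rare-event behavior from the Bellman equation alone, and under an input law for which it was not optimized. Table 1 summarizes the results.

**Table 1: Horizon needed for stability of the learned policy.**

| Bottlenecks | Real samples | Horizon | Lower bound holds for |
|---|---|---|---|
| one | a large constant $n$ | $\epsilon^{-1-\Theta(1/\sqrt n)}$ | a two-user downlink |
| one | $n\gtrsim\log^2(1/\epsilon)$ | $\Theta(1/\epsilon)$ | every system with unequal weights |
| two | any $n$ | at least $\exp(\Omega(1/(\epsilon\sqrt n)))$ | a two-user downlink |

### 1.1 Related Work

**Mixed systems and exogenous inputs:** Known deterministic dynamics are exploited by Wei et al. (2023) and Sinclair et al. (2023), and more recently by Liang et al. (2026). Maran et al. (2026) study a related model with exogenous dynamics. These works bound discounted or finite-horizon suboptimality. Such bounds do not imply stability: by Theorem 1(b), even a policy with zero discounted gap can be unstable.

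**Stability in RL for queues:** Liu et al. (2020) and Dai and Gluzman (2022) start from a known stabilizing policy. Shah et al. (2020) obtain stability by querying a simulator at every visited state. Pavse et al. (2024) observe instability in deep RL and reshape the cost to counter it. Ayesta et al. (2025) prove that online Q-learning can be unstable. We keep the cost unchanged and study the policy determined by a fixed finite dataset.

**Discounting and stability:** Chen and Meyn (1999) study when value iteration yields stable network policies. Postoyan et al. (2017) and de Brusse et al. (2025) treat discounted deterministic control. Boone (2023) bounds the discount factor needed for gain optimality in finite MDPs. All of these assume the true model.

**Resource pooling and safety stocks:** Our single-bottleneck condition is complete resource pooling (Harrison and López, 1999; Stolyar, 2004). The closest ideas are the logarithmic safety stocks of Bell and Williams (2001) and Meyn (2005), and the perturbed linear Lyapunov functions of Meyn (2009). These papers design a policy and then analyze it. MaxWeight (Tassiulas and Ephremides, 1992) stabilizes our systems without any data. Our question is different because the policy is dictated by the learning algorithm. We know of no earlier result giving the horizon or the sample sizes in Table 1.

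## 2 Single-Hop Mixed Systems

There are $d\ge2$ queues, a finite input set $\mathcal S$ and a finite action set $\mathcal A$. The stochastic states, or *inputs*, $S_t$ are i.i.d. with an unknown law $p$. The controller sees $(S_t,X_t)$ and chooses $A_t$. The pseudo-stochastic state $X_t\in\mathbb Z_+^d$ then moves to

$$X_{t+1}=g(S_t,X_t,A_t):=\big(X_t+\xi(S_t,A_t)\big)^+,\tag{1}$$

where $\xi:\mathcal S\times\mathcal A\to\mathbb Z^d$ is known. The cost per slot is $|X_t|$, where $|\cdot|$ is the 1-norm. The discount factor is $\gamma$, and $H=\gamma/(1-\gamma)$.

A policy is **stable** if there is $\theta>0$ such that $\sup_t\mathbb E e^{\theta|X_t|}<\infty$ from every initial state. It is **unstable** if $\liminf_t|X_t|/t>0$ almost surely from every initial state.

For $v\in\mathbb R^d_+$, the slack in direction $v$ is

$$\epsilon_p(v)=-\sum_s p(s)\min_a v\cdot\xi(s,a).\tag{2}$$

No policy is stable if some slack is negative. A law $p^\circ$ with full support is *critical* if all its slacks are nonnegative and $\epsilon_{p^\circ}(v)=0$ for some $v\neq0$. Such a $v$ is a *bottleneck*. We fix a critical law and consider $p$ near it.

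**Assumption 1 (single bottleneck).** The bottlenecks of $p^\circ$ are the positive multiples of one vector $w$, and all $w_i>0$.

We normalize $\max_iw_i=1$ and write $\epsilon=\epsilon_p(w)$.

**Assumption 2 (elementary inputs).** For each queue $i$ there are inputs $s_i^+,s_i^-$ and an integer $o_i\ge1$ such that:

- $\xi(s_i^+,a)=e_i$ for all $a$;
- $\xi(s_i^-,a)\in\{0,-o_ie_i\}$ for all $a$, and the second value is attained.

### 2.1 Example: A Wireless Downlink

In the downlink model of Wei et al. (2023), the input is $s=(\Lambda,O)$, where $\Lambda$ holds the arrivals and $O$ the channel rates. One user $a$ is served, so $\xi(s,a)=\Lambda-O(a)e_a$. Assumption 2 asks that two kinds of slot can occur: a single arrival with all channels off, and no arrivals with only channel $i$ on.

We will use the following two-user instance. Let $O(1)$ be uniform on $\{0,1,2\}$, let $O(2)$ be uniform on $\{0,3\}$, and let $\Lambda(i)\sim\mathrm{Bin}(2,\lambda_i/2)$, all independent. Then

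$$\epsilon_p(1,\vartheta)=\max\{1+\tfrac12\vartheta,\ \tfrac56+\vartheta,\ \tfrac12+\tfrac32\vartheta\}-\lambda_1-\vartheta\lambda_2 .$$

At $\lambda=(\frac23,\frac54)$, Assumption 1 holds with $w=(1,\frac23)$. At $\lambda=(\frac56,1)$, the two facets with normals $(1,\frac13)$ and $(1,\frac23)$ meet, and Assumption 1 fails.

## 3 Stability of the Policy Learned from Augmented Samples

### 3.1 FQI with ASG and Its Limit

The dataset consists of $n$ real transitions, collected under any policy. Their next inputs are i.i.d. with law $p$. Let $\hat p$ be their empirical law.

The original ASG redraws only the queue lengths. Here the next input does not depend on $(s,x,a)$, so we let ASG keep the observed next input and redraw this whole triple from a distribution with full support.

We use the tabular function class. As $m\to\infty$, the least-squares step of FQI becomes the Bellman update for $\hat p$. Its iterates, started from zero, converge to the optimal Q-function of the empirical model:

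$$\hat Q(s,x,a)=|x|+\gamma\sum_{s'}\hat p(s')\min_{a'}\hat Q\big(s',g(s,x,a),a'\big).\tag{3}$$

The **learned policy** is any $\hat\pi(s,x)\in\arg\min_a\hat Q(s,x,a)$, run on the true system. In this limit, the only sources of error are the finite dataset and the discount factor. We measure the first by

$$\delta=\max_s\big|p(s)/\hat p(s)-1\big|.\tag{4}$$

### 3.2 Guarantee and Analysis

Throughout, $c$ and $K$ denote small and large positive constants that depend only on $(\xi,p^\circ)$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,K$ such that the following hold whenever $|p-p^\circ|\le c$, $\delta\le c$ and $H\ge K$.*

*(a) If $\epsilon\ge K H^{-1+K\delta}$, then $\hat\pi$ is stable.*

*(b) If $w\ne\mathbf 1$, $\delta\log H\le c$ and $\epsilon\le c/H$, then $\hat\pi$ is unstable.*

The theorem does not compare $\delta$ with $\epsilon$, and it allows $\hat p$ to be overloaded. With $\hat p=p$ and $w\neq\mathbf 1$, it says that discounting costs $\Theta(1-\gamma)$ of the capacity, with no logarithmic factor.

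**Corollary 1.** *Let Assumptions 1 and 2 hold, with $|p-p^\circ|\le c$ and $\epsilon>0$. Let $\eta,\nu\in(0,1)$. Each statement below holds with probability at least $1-\eta$.*

*(i) If $n\ge K\nu^{-2}\log(2/\eta)$, then $\hat\pi$ is stable for every $H\ge K\epsilon^{-1-\nu}$.*

*(ii) If $n\ge K\log^2(1/\epsilon)\log(2/\eta)$, then $\hat\pi$ is stable for every $H\ge K/\epsilon$. If also $w\neq\mathbf 1$, it is unstable for every $H\in[K,c/\epsilon]$.*

*Proof.* Hoeffding's inequality gives $\delta\le K\sqrt{\log(2/\eta)/n}$ with probability $1-\eta$. In (i), this makes the exponent in Theorem 1(a) at most $-1/(1+\nu)$. In (ii), it gives $\delta\log(1/\epsilon)\le c$. Hence $\epsilon^{-K\delta}$ is bounded, and $\delta\log H\le c$ for $H\le1/\epsilon$. Apply Theorem 1, noting that $H^{-1+K\delta}$ decreases in $H$. ∎

The full proof of Theorem 1 is in Section A of the supplementary material.

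**Proof Outline:**

1. We rewrite the discounted cost as wasted capacity plus the cost of safety stocks. When a queue with $w_i=1$ is very long, the problem reduces to one for the other queues, with value function $u$.
2. We study the value of extra stock, $u(y)-u(y+k\mathbf 1)$, for a constant $k$. Under $\hat p$, its drift pays for $H/2$ times the waste, up to an additive constant. This gives the waste rate $O(1/H)$ in the empirical model.
3. We split $u$ into a slowly varying part and a nonnegative remainder that shrinks geometrically as stock is added. This needs a one-sided bound on the increments of $u$, which we obtain by a self-improving argument.
4. The geometric shrinkage gives a concave power of the function in step 2 a strictly negative drift. With exponent $1-O(\delta+1/\log H)$, that drift absorbs the change from $\hat p$ to $p$.
5. For the lower bound, we compare with a system that holds one job fewer. This shows that some queue is nearly empty for a fraction $\Omega(1/H)$ of the time.

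## 4 Lower Bounds on the Number of Real Samples

**Theorem 2.** *Consider the two-user downlink of Section 2.1, with $0<\epsilon\le\frac12$ and $n\ge1$. In each case below there is an event of probability at least $c$, and at least $1/3$ if $n\ge K$, on which $\hat\pi$ is unstable for every $H\ge2$ that satisfies the stated inequality.*

*(a) One bottleneck: $\lambda=(\frac23-\epsilon,\frac54)$ and $\epsilon\le cH^{-1+c/\sqrt n}$.*

*(b) Two bottlenecks: $\lambda=(\frac56-\epsilon,1)$ and $\epsilon\le c/(\sqrt n\log H)$.*

Part (a) shows that the exponent in Theorem 1(a) has the right form. In particular, stability with high probability at $H=O(1/\epsilon)$ requires $n=\Omega(\log^2(1/\epsilon))$. This matches Corollary 1(ii).

Part (b) shows that the single bottleneck is essential. At the corner, a horizon polynomial in $1/\epsilon$ requires $n=\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$. A dataset of fixed size requires an exponentially long horizon. The proof is in Section B.

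## 5 Conclusions

We determined the horizon and the number of real samples with which learning from augmented samples stabilizes a single-bottleneck system. We also showed that a second bottleneck can raise the sample requirement from polylogarithmic to nearly quadratic.

The results have several limitations. They concern i.i.d. inputs, single-hop dynamics and the tabular limit $m\to\infty$. The constants are not explicit, and the lower bounds on $n$ are proved for one downlink. The mean delay of the learned policy and the case of action-dependent inputs remain open.

---

# Supplementary Material

## A Proof of Theorem 1

We first reduce the problem to a system with one infinitely long queue. Eight lemmas then bound the waste in that system, and Section A.1 transfers the bounds back.

**Notations:** Let $L=\log H$, $B=\max_{s,a}|\xi(s,a)|$, $b=\mathbf 1-w\ge0$ and $\hat\epsilon=\epsilon_{\hat p}(w)$. We write $\mathbb E$ and $\hat{\mathbb E}$ for expectations with input laws $p$ and $\hat p$. Policies may depend on the input history.

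The constants $c,K$ may change from line to line. The symbol $C_H$ denotes a finite quantity that may also depend on $H,p,\hat p$. We take $H$ large, and $\delta$ and $|p-p^\circ|$ small, whenever needed; this happens finitely many times. In particular, $p(s),\hat p(s)\ge c$ and $(1-\delta)\hat p\le p\le(1+\delta)\hat p$.

**Waste.** With $z^-=(-z)^+$, define

$$\omega(s,x,a)=\Big[w\cdot\xi(s,a)-\min_{a'}w\cdot\xi(s,a')\Big]+w\cdot\big(x+\xi(s,a)\big)^-.$$

An action is *efficient* if the bracket vanishes. The second term accounts for unused service. The waste takes finitely many values, so it lies in $\{0\}\cup[c,K]$. Writing $\omega_t$ for the waste in slot $t$, we have

$$\mathbb E[w\cdot X_{t+1}-w\cdot X_t]=-\epsilon+\mathbb E\,\omega_t.\tag{5}$$

Let $\tau$ be independent of everything else, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Its mean is $H$. Put $U(x)=\min_\pi\hat{\mathbb E}_x|X_\tau|$. Then $\hat\pi(s,x)$ minimizes $U(g(s,x,a))$ over $a$. Running the same actions from $x$ and $x+e_i$ gives $0\le U(x+e_i)-U(x)\le1$. By (5) applied to $\hat p$,

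$$U(x)=w\cdot x-H\hat\epsilon+\Psi(x),\qquad \Psi(x):=\min_\pi\hat{\mathbb E}_x\Big[b\cdot X_\tau+\sum_{t<\tau}\omega_t\Big]\ge0 .\tag{6}$$

Let $F(x)=b\cdot x-\Psi(x)=|x|-U(x)-H\hat\epsilon$. Both $\Psi$ and $F$ are 1-Lipschitz, $F$ is nondecreasing, and $|F|\le2BH$. The Bellman equation becomes

$$\hat{\mathbb E}\min_a\big[\omega(S,x,a)+\Psi(g(S,x,a))\big]=\Psi(x)-F(x)/H,\tag{7}$$

and $\hat\pi$ attains the minimum.

**The saturated system.** Fix a queue of weight one and label it $1$, so that $b_1=0$. The *saturated system* has state $y=(x_2,\dots,x_d)$, and its waste omits unused service at queue 1. Vectors such as $b$ and $\mathbf 1$ are restricted to these coordinates when applied to $y$. Let $\psi(y)$ be the analogue of $\Psi$.

Unused service at queue 1 before time $\tau$ is at most $(B\tau-x_1)^+$. Hence

$$0\le\Psi(x_1,y)-\psi(y)\le\mathbb E(B\tau-x_1)^+,$$

which tends to zero as $x_1\to\infty$, uniformly in $y$. Set $u=H\psi$ and $f(y)=b\cdot y-\psi(y)$. Then $u\geq 0$ is $H$-Lipschitz, $f$ is nondecreasing and 1-Lipschitz, and $f\le\min\{b\cdot y,2BH\}$. With $y'$ denoting the next state,

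$$\hat{\mathbb E}\min_a\big[H\omega+u(y')\big]=u(y)-f(y).\tag{8}$$

Call an action *greedy* if it is within $1/H$ of this minimum, and a policy greedy if all its actions are. When $x_1\ge C_H$, the action of $\hat\pi$ is greedy and the two notions of waste agree. Below, $Y_t$ is the saturated process started at $Y_0=y$.

### Auxiliary Lemmas

The first lemma is the standard drift bound of Hajek (1982).

**Lemma A.1.** *Let $Z_t$ be adapted with increments bounded by $B'$. Suppose its conditional drift is at most $-a$ on $\{Z_t\ge z\}$, where $0<a\le B'$. With $\theta=a/(2B'^2)$,*

$$\mathbb Ee^{\theta Z_t}\le(1-\theta a/2)^te^{\theta Z_0}+\frac{2}{\theta a}e^{\theta(z+B')}.$$

*Proof.* Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathbb Ee^{\theta Z_{t+1}}\le(1-\theta a/2)\mathbb Ee^{\theta Z_t}+e^{\theta(z+B')}$. Iterate. ∎

The next lemma says that $u$ varies slowly away from the boundary. It is analogous to an interior gradient estimate for harmonic functions.

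**Lemma A.2.** *Let $|z-z'|\le2B+d$. Let $\mathcal Q\subset\mathbb Z^{d-1}_+$ contain $z$ and every lattice point within sup-distance $j$ of $z'$. Then*

$$u(z)-u(z')\le K(1+|f(z)|)+Ke^{-cj}\operatorname{osc}_{\mathcal Q}u,$$

*where $\operatorname{osc}=\sup-\inf$. Moreover, $f\ge-KL$ everywhere.*

*Proof.* Let $\xi'$ be $\xi$ without its first coordinate, and let $v\in\mathbb R^{d-1}$ be a Euclidean unit vector. For small $t>0$, the vector $w+t(0,v)$ is nonnegative and is not a bottleneck. Its slack under $p^\circ$ is therefore positive, and it equals $-t\sum_sp^\circ(s)\min_{a\text{ efficient}}v\cdot\xi'(s,a)$. By compactness in $v$ and continuity in the law,

$$\sum_s\hat p(s)\min_{a\text{ efficient}}v\cdot\xi'(s,a)\le-c\quad\text{for all unit }v.\tag{9}$$

Consider the unreflected walk $Z_{t+1}=Z_t+\xi'(S_t,A_t)$ from $Z_0=z-z'$, where $A_t$ is an efficient action minimizing $Z_t\cdot\xi'$. By (9), $\|Z_t\|_2$ has drift at most $-c$ outside a ball of radius $K$. Return times to this ball thus have uniform exponential tails.

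From any point of the ball, some nonempty string of at most $K$ elementary inputs leads to $0$. That string has probability at least $c$. By geometric trials, $\sigma=\min\{t\ge1:Z_t=0\}$ satisfies $\hat{\Pr}(\sigma>t)\le Ke^{-ct}$.

The claim is trivial for $j<3B+d$. Otherwise, let $\sigma'=\min\{\sigma,\lfloor(j-2B-d)/B\rfloor\}$. Up to time $\sigma'$, the process $Y_t=z'+Z_t$ stays in $\mathcal Q$ and wastes nothing. Also $f(Y_t)\le f(z)+Bt$. Optional stopping in (8) gives

$$u(z)\le f(z)\,\hat{\mathbb E}\sigma'+B\,\hat{\mathbb E}\sigma^2+u(z')+Ke^{-cj}\operatorname{osc}_{\mathcal Q}u .$$

Since $1\le\hat{\mathbb E}\sigma'\le K$, the first claim follows.

Now take $z=z'=j\mathbf 1$ with $j=\lceil KL\rceil$, and let $\mathcal Q$ be the cube of radius $j$ around $z$. The oscillation is at most $KHj$, so the last display gives $f(j\mathbf 1)\ge-K$. Hence $f\ge f(0)\ge-KL$. ∎

Define the local scale

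$$\ell(y)=\min\{b\cdot y,H\}+K_0L .$$

The constant $K_0\ge1$ will be fixed in Lemma A.6. Until then, no other constant depends on it. The function $\ell$ is nondecreasing and 1-Lipschitz, with $L\le\ell\le2H$ and $1+|f|\le K\ell$. So for a constant $\kappa\ge1$, Lemma A.2 reads

$$u(z)-u(z')\le\tfrac\kappa2\ell(z)+Ke^{-cj}\operatorname{osc}_{\mathcal Q}u.\tag{10}$$

Since $u$ is $H$-Lipschitz, it follows that

$$u(z)-u(z')\le\tfrac\kappa2\ell(z)+KHe^{-cj}\quad\text{if }|z-z'|\le 2B+d\text{ and }z'\ge j\mathbf 1.\tag{11}$$

We next show that the value of extra stock pays for the waste.

**Lemma A.3.** *There is $c_0>0$ with the following property. For every sufficiently large constant $k\geq B$, the function $\Delta(y)=u(y)-u(y+k\mathbf 1)$ satisfies, under every greedy policy,*

$$\hat{\mathbb E}\big[\Delta(Y_1)+\tfrac H2\omega_0\big]\le\Delta(y)+dk+1+2BH\,\mathbb I\{\ell(y)>2c_0H\}.$$

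*Proof.* Feed the same input to a second system at $y+k\mathbf 1$. It copies the greedy action if $\omega_0=0$, and takes any efficient action otherwise. It wastes nothing, because $k\ge B$. Let $y''$ be its next state.

If $\omega_0=0$, then $y''=Y_1+k\mathbf 1$. Otherwise $\omega_0\ge c$ and $|y''-Y_1-k\mathbf 1|\le2B$. In that case (11) gives

$$u(y'')-u(Y_1+k\mathbf 1)\le\tfrac\kappa2(\ell(y)+dk+B)+KHe^{-ck}.$$

For small $c_0$, large $k$ and then large $H$, this is at most $H\omega_0/2$ whenever $\ell(y)\le2c_0H$. The left side is always at most $2BH$. Thus (8) at $y+k\mathbf 1$ yields

$$u(y+k\mathbf 1)-f(y+k\mathbf 1)\le\hat{\mathbb E}\big[u(Y_1+k\mathbf 1)+\tfrac H2\omega_0\big]+2BH\,\mathbb I\{\ell(y)>2c_0H\}.$$

Add the greedy inequality $\hat{\mathbb E}[H\omega_0+u(Y_1)]\le u(y)-f(y)+1$, and use $f(y+k\mathbf 1)-f(y)\le dk$. ∎

Let $M$ be the least number in $[1,\infty)$ such that

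$$u(y+e_i)-u(y)\le M\ell(y)\quad\text{for all }y\text{ and }i\ge2 .\tag{12}$$

It exists because $u$ is Lipschitz. Lemma A.6 will show that $M\le K$. Until then, no constant depends on $M$. Define a one-directional inf-convolution of $u$ and its remainder:

$$G(y)=\inf_{J\ge0}\Big[u(y+J\mathbf 1)+\kappa\sum_{0\le j<J}\ell(y+j\mathbf 1)\Big]\ge0,\qquad r=u-G\ge0 .$$

**Lemma A.4.** *For all $y$, all $i\ge 2$ and all $j,k\ge0$:*

1. $r(y)\le KH$;
2. $|G(y+e_i)-G(y)|\le KM\ell(y)$;
3. $u(z)-u(z')\le\kappa\ell(z)+Ke^{-cj}\big(r(y)+M\ell(y)\big)$ *for $z,z'\in y+\{j,j+1\}^{d-1}$;*
4. $r(y+k\mathbf 1)\le Ke^{-ck}\big(r(y)+M\ell(y)\big)$.

*Proof.* Write $a_j=u(y+j\mathbf 1)-u(y+(j+1)\mathbf 1)-\kappa\ell(y+j\mathbf 1)$, so that $r(y)=\sup_J\sum_{j<J}a_j$. By (11), $a_j\le KHe^{-cj}-\frac12$. This proves part 1 and shows that the supremum is attained at some $J\le KL$.

Using this $J$ at $y+e_i$ gives

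$$G(y+e_i)-G(y)\le M\ell(y+J\mathbf 1)+\kappa J\le KM\ell(y).$$

Conversely, $G(y)\le\kappa\ell(y)+G(y+\mathbf 1)$, and $y+\mathbf 1$ is $d-2$ upward steps from $y+e_i$. This proves part 2.

For part 3, take $\mathcal Q=y+\{0,\dots,2j+1\}^{d-1}$. On this cube, $\ell\le K(j+1)\ell(y)$. By (12), every value of $u$ on $\mathcal Q$ lies between

$$u(y+(2j+1)\mathbf 1)-KM(j+1)^2\ell(y)\quad\text{and}\quad u(y)+KM(j+1)^2\ell(y).$$

The definition of $r$ then gives $\operatorname{osc}_{\mathcal Q}u\le r(y)+KM(j+1)^2\ell(y)$. Apply (10) and absorb $(j+1)^2$ into the exponential.

Finally, $r(y+k\mathbf 1)\le\sum_{j\ge k}a_j^+$, so part 4 follows from part 3. ∎

Fix $k$ so large that Lemma A.3 applies and the factor $Ke^{-ck}$ in part 4 is at most $1/8$. We have

$$\Delta(y)=r(y)-r(y+k\mathbf 1)+G(y)-G(y+k\mathbf 1).$$

By parts 2 and 4, there is a constant $K_1$ such that $D:=\Delta+K_1M\ell$ satisfies

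$$\tfrac78r+M\ell\le D\le r+KM\ell,\qquad D(y+k\mathbf 1)\le\tfrac17D(y)+KM\ell(y).\tag{13}$$

Because $\ell$ is Lipschitz, Lemma A.3 gives

$$\hat{\mathbb E}\big[D(Y_1)+\tfrac H2\omega_0\big]\le D(y)+KM+KH\,\mathbb I\{\ell(y)>2c_0H\}.\tag{14}$$

Let $\chi(y)=\mathbb I\{\ell(y)>c_0H\}$ and $N=(d-1)k$. The next lemma is the step that tolerates a wrong model.

**Lemma A.5.** *There is a constant $K_2$ with the following property. Let $0<\alpha\le\frac12$ with $\alpha\ge K_2\delta$, and put $\Phi=(M\ell)^\alpha D^{1-\alpha}$. Under every greedy policy,*

$$\mathbb E\,\Phi(Y_N)\le(1-c\alpha)\Phi(y)+K\alpha M\ell(y)+KM+KH\chi(y).$$

*The same bound holds for $\hat{\mathbb E}$.*

*Proof.* Iterating (14) gives $\hat{\mathbb E}D(Y_N)\le\bar D:=D(y)+KM+KH\chi(y)$.

Call $y$ *exposed* if $D(y)\ge K_3M\ell(y)$. Here $K_3$ is chosen so that, by (13), exposed states satisfy $D(y+k\mathbf 1)\le D(y)/2$. With probability at least $c$, the $N$ inputs consist of $k$ copies of each $s_i^+$, $i\ge2$. In that case $Y_N=y+k\mathbf 1$.

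For $t\ge0$ and $0<\alpha\le\frac12$,

$$t^{1-\alpha}\le\alpha+(1-\alpha)t-\tfrac{\alpha}{12}\,\mathbb I\{t\le\tfrac12\}.$$

Indeed, the gap below the tangent line decreases on $[0,1]$, and at $t=\frac12$ it equals $(1+\alpha-2^\alpha)/2\ge\alpha/12$. Taking $t=D(Y_N)/\bar D$ gives, for a constant $c_1>0$,

$$\hat{\mathbb E}D(Y_N)^{1-\alpha}\le\big(1-c_1\alpha\,\mathbb I\{y\text{ exposed}\}\big)\bar D^{1-\alpha}.$$

We also have $\ell(Y_N)^\alpha\le(1+K\alpha/L)\ell(y)^\alpha$. Passing from $\hat{\mathbb E}$ to $\mathbb E$ costs at most a factor $(1+\delta)^N$. For large $K_2$ and $H$, these two factors multiply to at most $1+c_1\alpha/2$.

By concavity and $D\ge M\ell$, we have $(M\ell(y))^\alpha\bar D^{1-\alpha}\le\Phi(y)+\bar D-D(y)$. Hence

$$\mathbb E\Phi(Y_N)\le\big(1+\tfrac12c_1\alpha\big)\big(1-c_1\alpha\,\mathbb I\{y\text{ exposed}\}\big)\big(\Phi(y)+KM+KH\chi(y)\big).$$

This is the claim when $y$ is exposed. Otherwise, use $\Phi(y)\le D(y)\le K_3M\ell(y)$. ∎

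We now use this contraction to improve (12).

**Lemma A.6.** *For a suitable constant $K_0$, we have $M\le8\kappa$.*

*Proof.* Fix $i$ and let $\partial(y)=(u(y+e_i)-u(y))^+$. Use the greedy action for $y$ also at $y+e_i$. It leads to $Y_1+e_i$ or to $Y_1$, with no more waste. So (8) gives $\partial(y)\le2+\hat{\mathbb E}\partial(Y_1)$, and therefore

$$\partial(y)\le2T+\hat{\mathbb E}\,\partial(Y_T)\quad\text{for every }T.\tag{15}$$

We will choose $T\le KL$, with $K$ independent of $K_0$ and $M$. For large $K_0$, the function $\ell$ then stays within a factor 2 of $\ell(y)$ at all points within distance $BT+1$ of $y$.

Apply Lemma A.5 under $\hat p$ with $\alpha=\frac12$. We have $H\chi\le K\ell$ and $\Phi(y)\le KH+KM\ell(y)$. After $T_1=N\lceil KL\rceil$ steps, therefore, $\hat{\mathbb E}\Phi(Y_{T_1})\le KM\ell(y)$. Since $r\le\frac87\Phi^2/(M\ell)$, Markov's inequality gives $r(Y_{T_1})\le KM\ell(y)$ with probability at least $\frac12$.

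By part 3 of Lemma A.4, there is a constant $j$ such that on this event

$$\partial(Y_{T_1}+j\mathbf 1)\le(2\kappa+M/2)\,\ell(y).$$

Set $T=T_1+(d-1)j$. With conditional probability at least $c$, elementary inputs move the state from $Y_{T_1}$ to $Y_T=Y_{T_1}+j\mathbf 1$.

Suppose that $M>8\kappa$. Then $\partial(Y_T)\le\frac34M\ell(y)$ with probability at least some constant $c_2$, which depends on neither $K_0$ nor $M$. Always, $\partial(Y_T)\le M(\ell(y)+BT)$. By (15),

$$\partial(y)\le M\ell(y)\Big(1-\frac{c_2}4+\frac{(B+2)T}{K_0L}\Big).$$

Fix $K_0$ so that the last fraction is at most $c_2/8$. Then (12) holds with $(1-c_2/8)M>1$ in place of $M$, contradicting minimality. ∎

From now on, $M$ and $K_0$ are absorbed into $K$. In particular, $D\le KH$.

By (12) and monotonicity, $f(y+e_i)-f(y)\ge(b_i-M\ell(y)/H)^+$. Decreasing $c_0$ only enlarges the error terms in (14) and Lemma A.5, so we may assume that

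$$f(y+e_i)-f(y)\ge b_i/2\quad\text{whenever }\chi(y)=0.\tag{16}$$

Sum along an increasing path from $0$ to $y$, and use monotonicity once $\chi=1$. This gives

$$f\ge c\ell-KL.\tag{17}$$

The quantity $\omega_0+\psi(Y_1)-\psi(y)$ is bounded by $K$. Thus (8) implies, under every greedy policy,

$$\mathbb E[\omega_0+\psi(Y_1)]\le\psi(y)-f(y)/H+K\delta+H^{-2}.\tag{18}$$

We turn to time averages under the true law. Let $h_1,h_2$ be functions of the current state and waste. Write $h_1\preceq h_2$ if

$$\mathbb E\sum_{t<T}h_1(Y_t,\omega_t)\le\mathbb E\sum_{t<T}h_2(Y_t,\omega_t)+C_H$$

for all $T$, all greedy policies and all initial states with $b\cdot y\le H$.

**Lemma A.7.** *We have $\chi\preceq H^{-2}$ and $D\preceq KLH^{K\delta}$. Also, $\sup_t\mathbb E\psi(Y_t)\le C_H$ under greedy policies when $b\cdot y\le H$.*

*Proof.* **The bound on $\chi$.** By definition, $\psi(y)\ge\mathbb E(b\cdot y-B\tau)^+$. So there is a constant $c_3$ such that $\chi(y)=1$ implies $\psi(y)\ge3c_3H$.

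If $\psi(y)\ge2c_3H$, then $b\cdot y=\psi(y)+f(y)\ge c_3H$. By (17) and (18), the drift of $\psi$ is then at most $-c$. Initially $\psi\le H+KL$. Lemma A.1 now gives $\mathbb E\chi(Y_t)\le C_He^{-ct}+Ke^{-cH}$, and also the bound on $\mathbb E\psi(Y_t)$.

**The bound on $\Phi$.** Take $\alpha=K_2\delta+1/L$. The function $\Phi$ is bounded, so summing Lemma A.5 over starting times gives $c\alpha\Phi\preceq K\alpha\ell+K$. Since $1/\alpha\le L\le\ell$,

$$\Phi\preceq K\ell.\tag{19}$$

**The bound on $\ell$.** For a constant $R\in[2,L]$, let $W=G+\min\{r,R\ell\}$, so that $0\le W\le u$. There are two cases.

- If $r(y)\le R\ell(y)$, then $W(y)=u(y)$. By (8), $\hat{\mathbb E}W(Y_1)\le W(y)-f(y)+1$.
- If $r(y)>R\ell(y)$, part 2 of Lemma A.4 gives $W(Y_1)\le W(y)+K\ell(y)+RB\le W(y)-f(y)+K\ell(y)$. In this case (13) also gives $\ell(y)\le KR^{-1/2}\Phi(y)$.

In both cases $|W(Y_1)-W(y)|\le KR\ell(y)$. Therefore

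$$\mathbb EW(Y_1)\le W(y)-f(y)+1+KR^{-1/2}\Phi(y)+KR\delta\,\ell(y),$$

with $K$ independent of $R$. Summing over time and using (17) and (19) gives

$$c\ell\preceq KL+K(R^{-1/2}+R\delta)\ell .$$

Choose $R$ large and then $\delta$ small. We obtain $\ell\preceq KL$.

Finally, $D=\Phi\cdot(D/M\ell)^\alpha\le KH^\alpha\Phi$ and $H^\alpha=eH^{K_2\delta}$. The bound on $D$ follows from (19). ∎

**Lemma A.8.** *We have $\omega\preceq\omega_+:=KH^{-1+K\delta}$. If $b\ne0$ and $\delta L\le c$, then also $\omega_-:=c/H\preceq\omega$.*

*Proof.* **Upper bound.** Since $D$ and $\omega$ are nonnegative, (14) gives

$$\mathbb E\big[D(Y_1)+\tfrac H2\omega_0\big]\le(1+\delta)\big(D(y)+K+KH\chi(y)\big).$$

By Lemma A.7, $H\omega\preceq K+2\delta D\preceq K(1+\delta LH^{K\delta})$. The claim follows because $\delta L\le H^\delta$.

**Lower bound.** Fix $i$ with $b_i>0$. Let $\Gamma(y)=u(y-e_i)-u(y)$ if $y_i\ge1$, and $\Gamma(y)=0$ otherwise. Then $|\Gamma|\le H$. We first show that

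$$|\Gamma|\le K(D+H\chi).\tag{20}$$

By (12), $\Gamma\ge-M\ell\ge-D$. For the other side, take a greedy action at $y$ on the input $s_i^-$, with next state $y'$ and waste $\omega$. This input has probability at least $c$, so (14) gives

$$D(y')+\tfrac H2\omega\le K\big(D(y)+H\chi(y)\big).$$

If $\omega>0$, then (20) follows from $\Gamma\le H$. If $\omega=0$, then $y'=y-o_ie_i$, so $y'\le y-e_i$ and $y\le y'+k\mathbf 1$. Then (12) gives $\Gamma(y)\le\Delta(y')+K\ell(y)\le D(y')+K\ell(y)$, and (20) follows again.

Now suppose that $y_i>B$ and $\chi(y)=0$. The greedy action for $y$, used at $y-e_i$, leads to $Y_1-e_i$ with the same waste. By (8) and (16),

$$\hat{\mathbb E}\Gamma(Y_1)-\Gamma(y)\ge f(y)-f(y-e_i)-1/H\ge b_i/4 .$$

Changing the law costs at most $\delta\hat{\mathbb E}|\Gamma(Y_1)|\le2\delta\mathbb E|\Gamma(Y_1)|$. So for every $y$,

$$\mathbb E\Gamma(Y_1)-\Gamma(y)\ge b_i/4-3H\big(\mathbb I\{y_i\le B\}+\chi(y)\big)-2\delta\,\mathbb E|\Gamma(Y_1)| .$$

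Sum over time, and use (20) and Lemma A.7:

$$b_i/4\preceq3H\,\mathbb I\{y_i\le B\}+K/H+K\delta LH^{K\delta}.$$

When $\delta L\le c$, this gives $c/H\preceq\mathbb I\{y_i\le B\}$. From a state with $y_i\le B$, a run of $B+1$ inputs $s_i^-$ forces positive waste under any policy. Hence $\mathbb I\{y_i\le B\}\preceq K\omega$. ∎

### A.1 Proof of Theorem 1

Let $V_\pm(x)=w\cdot x\pm\Psi(x)$. Both functions have bounded increments. We bound their drifts under $\hat\pi$ when some queue is long. Statements involving $\omega_-$ assume the hypotheses of part (b).

**A long queue of weight one.** Saturate that queue. While $b\cdot Y_t>H$, (17) and (18) show that the conditional mean of $\omega_t+\psi(Y_{t+1})-\psi(Y_t)$ is at most $-c$. From the first time that $b\cdot Y_t\le H$, Lemmas A.7 and A.8 apply. Hence, for every $y$, every $T$ and every greedy policy,

$$\mathbb E\Big[\sum_{t<T}\omega_t+\psi(Y_T)-\psi(y)\Big]\le\omega_+T+C_H,$$

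$$\mathbb E\Big[\sum_{t<T}\omega_t-\psi(Y_T)+\psi(y)\Big]\ge\omega_-T-C_H .$$

If the saturated queue starts above $C_H+BT$, then for $T$ slots $\hat\pi$ is greedy and $|\Psi-\psi|\le1$. By (5),

$$\mathbb EV_+(X_T)-V_+(x)\le(\omega_+-\epsilon)T+C_H,\qquad \mathbb EV_-(X_T)-V_-(x)\ge(\omega_--\epsilon)T-C_H.\tag{21}$$

**A long queue $j$ with $b_j>0$.** We claim that $F(x)\ge cH$ when $x_j\ge C_H$.

Consider rules that randomize among efficient actions as a function of the current input. The means of $\xi'$ that they attain under $\hat p$ form a compact convex set. By (9), this set contains a ball of constant radius $c_4$ around $0$. Choose a rule whose mean increment $v$ has $v_j=-c_4$ and $v_i=0$ for $i\notin\{1,j\}$. Since $w\cdot v=-\hat\epsilon$, we get $v_1=c_4w_j-\hat\epsilon\ge0$.

Let $I$ be the vector of unused service before time $\tau$ under this rule. By (6),

$$\Psi(x)\le b\cdot x-c_4b_jH+\hat{\mathbb E}|I| .$$

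For $i\ne j$ we have $v_i\ge0$, so Doob's inequality gives $\hat{\mathbb E}I_i\le K\sqrt H$. Also $I_j\le(B\tau-x_j)^+$. This proves the claim.

At such states, (7) gives $\mathbb E[\omega_0+\Psi(X_1)-\Psi(x)]\le-F(x)/H+K\delta\le-c$. So $V_+$ has one-step drift at most $-\epsilon-c$, and $V_-$ has one-step drift at least $c-\epsilon$.

**Part (a).** Suppose that $\epsilon\ge2\omega_+$, and choose $T$ large in (21). By the two cases above, the $T$-step drift of $V_+$ is at most $-1$ outside a finite set. Since $V_+(x)\ge c|x|$, Lemma A.1 applied to $V_+(X_{tT})$ proves stability.

**Part (b).** Suppose that $\epsilon\le\omega_-/2$. For large $T$, the $T$-step drift of $V_-$ is at least $1$ outside a finite set $\mathcal K$. If $V_-(x)$ is far enough above $\max_{\mathcal K}V_-$, then by Azuma's inequality the chain $X_{tT}$ avoids $\mathcal K$ forever with probability at least $\frac12$.

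Such a state is reached from any state of $\mathcal K$ by a run of inputs $s_1^+$, because $\Psi(x)\le b\cdot x+2BH$ and $b_1=0$. Hence $X_{tT}$ visits $\mathcal K$ only finitely often, almost surely. The strong law for bounded martingale differences gives $\liminf_tV_-(X_{tT})/t\ge1$. Since $|x|\ge V_-(x)$, the policy is unstable. ∎

## B Proof of Theorem 2

**Notations:** Let $w=(1,\frac23)$. In both cases $\epsilon_p(w)=\epsilon$. Define

$$\zeta=\Lambda(2)-3\,\mathbb I\{O\in\{(0,3),(1,3)\}\},\qquad\zeta'=\Lambda(2)-O(2).$$

These are the increments of queue 2 under the two efficient rules that serve user 1 and user 2, respectively, when $O=(2,3)$. Their laws do not depend on $\epsilon$. Their means are $\frac14$ and $-\frac14$ in case (a), and $0$ and $-\frac12$ in case (b).

### Auxiliary Lemmas

The first lemma uses an interchange argument, as in Buyukkoc et al. (1985).

**Lemma B.1.** *Suppose that $\hat\theta>0$ and $\hat{\mathbb E}e^{-\hat\theta\zeta}\le1$. Then $\hat\pi$ serves user 2 whenever $O=(2,3)$ and $x_2\ge q:=3+\log(7H)/\hat\theta$.*

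*Proof.* Let $z$ be the next state if user 1 is served, so $z_2\ge q$. Serving user 2 leads to a state that is coordinatewise at most $\tilde z=z+(2,-3)$. Since $U$ is monotone, it suffices to show that $U(\tilde z)<U(z)$.

Under $\hat p$, run an optimal process $X$ from $z$. Let $\tilde X$ start at $\tilde z$ and copy the actions of $X$, with one exception. In the first slot in which $X$ serves user 2 on $O=(2,3)$, the process $\tilde X$ serves user 1.

Let $\mathcal E$ be the event that $z_2-3+\zeta_0+\dots+\zeta_t<0$ for some $t$. The maximal inequality for nonnegative supermartingales gives $\hat{\Pr}(\mathcal E)\le e^{-\hat\theta(z_2-3)}\le1/(7H)$.

Before the exceptional slot, the increments of queue 2 are at least $\zeta_t$. So off $\mathcal E$, neither process has unused service at queue 2 during that time, and $\tilde X_t\le X_t+(2,-3)$. After the exceptional slot, $\tilde X_t\le X_t$.

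On $\mathcal E$, we still have $\tilde X_t\le X_t+(2,0)$ before that slot and $\tilde X_t\le X_t+(0,3)$ after it. Since $|\tilde X_0|=|X_0|-1$,

$$U(\tilde z)-U(z)\le-\frac1{H+1}+\frac3{7H}<0.\qquad∎$$

**Lemma B.2.** *Suppose the conclusion of Lemma B.1 holds. Let $h$ be convex on $[-3,\infty)$ with slopes in $[-\frac13,0]$, and let $\rho>\epsilon$. Assume that for integers $z\ge0$,*

$$\mathbb Eh(z+\zeta)-h(z)\ge\rho\ \text{ if }z<q,\qquad \mathbb Eh(z+\zeta')-h(z)\ge\rho\ \text{ if }z\ge q .$$

*Then $\hat\pi$ is unstable.*

*Proof.* Let $V(x)=w\cdot x+h(x_2)$. It is nondecreasing, so dropping the positive part in (1) can only lower its drift.

Without reflection, serving user 1 lowers $V$ by $O(1)$. Serving user 2 at rate 3 lowers $V$ by an amount in $[1,2]$. So the rule that defines $\zeta$ minimizes the drift. Among rules that serve user 2 on $O=(2,3)$, the rule that defines $\zeta'$ minimizes it.

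Both rules are efficient, so $V$ has drift at least $\rho-\epsilon>0$ at every state. Its increments are bounded and $V(x)\le|x|+h(0)$. The martingale strong law completes the proof. ∎

### B.1 Proof of Theorem 2

In case (a), let $\theta>0$ solve $\mathbb Ee^{-\theta\zeta}=1$, and put $\hat\theta=\theta(1+a/\sqrt n)$. In case (b), put $\hat\theta=a/\sqrt n$. Here $a\in(0,1]$ is a small constant. The required event is $\{\hat{\mathbb E}e^{-\hat\theta\zeta}\le1\}$, which does not depend on $H$.

**Probability of the event.** In case (a), $e^{-\hat\theta\zeta}$ has mean at most $1+Ka/\sqrt n$ and standard deviation at least $c$. In case (b), it has mean at most $1+Ka^2/n$ and standard deviation at least $ca/\sqrt n$. Its standardized third moment is bounded, because each of its values has probability at least $c$.

By the Berry–Esseen theorem, the event has probability at least $\frac12-Ka-K/\sqrt n$. This is at least $\frac13$ for small $a$ and $n\ge K$. For $n<K$, the event occurs whenever all sampled values of $\zeta$ are nonnegative, which has probability at least $c$.

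On this event, Lemma B.1 applies. Let $q'=q+3$.

**Case (a).** Let $\rho_0=\frac12\theta e^{-\theta q'}$. Define $h_0(z)=e^{-\theta z}+\rho_0z$ for $z\le q'$, and continue it linearly with slope $-\rho_0$. This function is convex, with slopes in $[-\theta e^{3\theta},-\rho_0]$ on $[-3,\infty)$.

For $z<q$, its drift under $\zeta$ equals $\rho_0/4$. For $z\ge q$, its drift under $\zeta'$ is at least $\rho_0/4$ by Jensen's inequality. Apply Lemma B.2 to $h=h_0/(3\theta e^{3\theta})$. The policy is unstable whenever $\epsilon\le ce^{-\theta q}$, and

$$e^{-\theta q}=e^{-3\theta}(7H)^{-1/(1+a/\sqrt n)}\ge cH^{-1+a/(2\sqrt n)} .$$

**Case (b).** Let $h_0(z)=((q'-z)^+)^2-z$. It is convex, with slopes in $[-(2q'+7),-1]$ on $[-3,\infty)$.

For $z<q$, its drift under $\zeta$ equals $\mathbb E\zeta^2=\frac52$. For $z\ge q$, its drift under $\zeta'$ is at least $\frac12$ by Jensen's inequality. Apply Lemma B.2 to $h=h_0/(3(2q'+7))$. The policy is unstable whenever $\epsilon\le c/q$, and $q\le K\sqrt n\log H$. ∎
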